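# PROJECTIONS OF G-POLYMATROID INTERSECTIONS: CROSSING FAMILIES AND LATTICE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Frank and Tardos proved that the submodular flow polyhedra are the projections of intersections of two generalized polymatroids. We sharpen and extend this theorem. For a digraph with $n$ nodes and $m\ge1$ edges, $\min(m,n)-1$ auxiliary coordinates suffice, and this bound is best possible. Schrijver's two models for covering crossing families by edges also give such projections. So do the lattice polyhedra of packing type over any finite lattice, and all lattice polyhedra over a finite distributive lattice. On the other hand, we construct a lattice polyhedron over a modular lattice of ten elements which is not such a projection in any dimension. Frank and Tardos had left the relation of these models to submodular flows open.

**Contents**

Chapter I. Preliminaries
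1. Introduction
2. Notation, preliminaries

Chapter II. Auxiliary coordinates
1. The construction
2. Lower bounds

Chapter III. Crossing families
1. Flow edges and covering edges
2. Families that admit every digraph

Chapter IV. Lattice polyhedra
1. Split columns
2. A modular counterexample
3. The representation theorem

## Chapter I. PRELIMINARIES

### 1. Introduction

After the polymatroid intersection theorem of Edmonds (1970), several frameworks were devised to explain the integrality of polyhedra defined by sub- and supermodular functions. The best known is the submodular flow model of Edmonds and Giles (1977). Frank and Tardos (1988), cited below as [FT], building on Frank (1984), proved that submodular flow polyhedra are precisely the projections of intersections of two generalized polymatroids (g-polymatroids). Their construction adds one auxiliary coordinate for each edge.

Many other models have been placed in this class. Schrijver (1984a) did so for kernel systems, for polymatroidal flows, and for lattice polyhedra in which the lattice is distributive and every column of the constraint matrix is a modular function. Fujishige (2000) added the dual greedy polyhedra of Faigle and Kern. Fujishige and Peis (2012) removed the assumption of distributivity from Schrijver's result, keeping the modularity of the columns. For particular covering problems more is known. The shortest strong connector problem in a source-sink connected digraph reduces to weighted matroid intersection (see Schrijver (2003)), and shortest bibranchings have an $\mathrm M^\natural$-convex submodular flow formulation (see Murota and Takazawa (2017)).

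In [FT, Section V.1] two models are singled out whose relation to submodular flows was unknown. One is the model of lattice polyhedra (Hoffman and Schwartz (1978), Gröflin and Hoffman (1982), Hoffman (1982)). The other is attributed to Schrijver. Two of his models from that period fit the reference, those of Schrijver (1982) and (1983), and we treat both. To our knowledge these questions have remained open beyond the cases just listed.

This paper strengthens the theorem of Frank and Tardos in three ways.

Chapter II concerns the dimension. Let $\tau(G)$ be the smaller of the number of nodes of a digraph $G$ that are tails and the number that are heads. We show that $\tau(G)-1$ auxiliary coordinates suffice. This is optimal for every strongly connected digraph and for every acyclic digraph.

Chapter III concerns crossing families. We prove that a system combining submodular flow edges with covering edges defines a submodular flow polyhedron, provided that the covering edges satisfy the condition of Schrijver (1982). We then characterize the crossing families on which every integer supermodular covering problem, in every digraph, gives an integral submodular flow polyhedron. They are the families of Schrijver (1983).

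Chapter IV concerns lattice polyhedra over finite lattices. We replace modularity of the columns by a weaker condition, which can fail only for a non-negative column on a non-distributive lattice. We then show that a single such column can take a lattice polyhedron out of the class. Theorem IV.7 collects the results.

### 2. Notation, preliminaries

Digraphs may have loops and parallel edges. An edge $uv$ *enters* $X$ if $v\in X$ and $u\notin X$, and *leaves* $X$ if it enters the complement. For a vector $x$ on the edges, $\rho_x(X)$ and $\delta_x(X)$ are the sums of $x$ over the entering and the leaving edges, and $\lambda_x(X)=\rho_x(X)-\delta_x(X)$. The coefficient vector of the linear form $x\mapsto\lambda_x(X)$ is denoted by $\boldsymbol\lambda_X$. A *projection* deletes coordinates.

Sets $X,Y\subseteq V$ are *intersecting* if $X\cap Y$, $X-Y$ and $Y-X$ are non-empty. They *cross* if in addition $X\cup Y\ne V$. A *crossing family* $\mathcal C$ consists of non-empty proper subsets of $V$, its *members*, and contains the intersection and the union of any two crossing members. Complements of members are *co-members*. A function $p:\mathcal C\to\mathbb R$ is *crossing supermodular* if
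$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$$
for crossing members. The closure property and this inequality then hold whenever $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$.

Given such $\mathcal C$ and $p$, a digraph $G=(V,E)$, and bounds $f\le g$ (possibly infinite), the set
$$\{x\in\mathbb R^E:\ f\le x\le g,\ \ \lambda_x(X)\ge p(X)\text{ for }X\in\mathcal C\}$$
is a *submodular flow polyhedron* on $G$. Putting $b(X)=-p(V-X)$ gives the equivalent submodular form $\lambda_x(X)\le b(X)$. The polyhedron is called *integral* if the finite data can be chosen integer. In that case its vertices are integer (Edmonds and Giles (1977)).

A *g-polymatroid* is the empty set or a polyhedron $\{z\in\mathbb R^S: p(X)\le z(X)\le b(X)\text{ for }X\subseteq S\}$, where $b$ and $-p$ are submodular with values in $\mathbb R\cup\{\infty\}$, vanish on $\emptyset$, and satisfy $b(X)-p(Y)\ge b(X-Y)-p(Y-X)$. It is *integral* if the finite values of $p$ and $b$ are integers.

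We use four known facts. The constructions in (A) and (B) preserve integrality.

**(A)** [FT, V.2.3 and V.2.4] A non-empty submodular flow polyhedron on $G$ can be written on $G$ as $\{f\le x\le g,\ \lambda_x(X)\le b(X)\text{ for }X\subseteq V\}$, where $b:2^V\to\mathbb R\cup\{\infty\}$ is submodular on all pairs and $b(\emptyset)=b(V)=0$. On a suitable digraph with the same edge set, it has such a description without the bounds $f,g$.

**(B)** [FT, II.2.1 and Section III.1] For $b$ submodular with $b(\emptyset)=0$ and $b(S)$ finite, the base polyhedron $B(b)=\{z: z(S)=b(S),\ z(X)\le b(X)\text{ for }X\subseteq S\}$ is a g-polymatroid. The class of g-polymatroids is closed under projection, direct sum, taking faces, and intersection with a box.

**(C)** [FT, VI.1.1] The affine hull of a non-empty g-polymatroid is given by equations $z(A)=\text{const}$, where $A$ runs over a family of disjoint non-empty sets.

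**(D)** [FT, V.4.4] Every projection of the intersection of two g-polymatroids is a submodular flow polyhedron.

## Chapter II. AUXILIARY COORDINATES

### 1. The construction

We use the familiar splitting of nodes from network flow theory. The construction of [FT] corresponds to giving each edge a tail of its own.

**Theorem II.1.** *Let $Q$ be a non-empty submodular flow polyhedron on $G=(V,E)$, with $E\neq\emptyset$. Then $Q$ is a one-to-one projection of the intersection of two g-polymatroids in $\mathbb R^{E\cup K}$, where $|K|=\tau(G)-1$. If $Q$ is integral, the g-polymatroids are integral and the projection is a bijection on integer points.*

**Proof.** Write $Q$ as in the first part of (A). Reversing all edges and replacing $b(X)$ by $b(V-X)$ does not change $Q$. So we may assume that the set $T$ of tails has $\tau(G)$ elements. Let $S$ be the disjoint union of $E$ and $T$, and put
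$$P_1=\Big\{z\in\mathbb R^S:\ f\le z|_E\le g,\ \ z(v)+\sum_{e\text{ has tail }v}z(e)=0\ \text{ for }v\in T\Big\}.$$
This is a direct sum of base polyhedra intersected with a box, hence a g-polymatroid.

Let $\gamma:S\to V$ send each edge to its head and each node of $T$ to itself. Define
$$b_2(Y)=\min\{b(X):\gamma^{-1}(X)=Y\},$$
with $\min\emptyset=\infty$. Since $\gamma^{-1}$ commutes with union and intersection, $b_2$ is submodular. If $\gamma^{-1}(X)$ is $\emptyset$ or $S$, then $\boldsymbol\lambda_X=0$, and so $b(X)\ge0$ because $Q\neq\emptyset$. Thus $b_2(\emptyset)=b_2(S)=0$. Let $P_2=B(b_2)$.

A point $z\in P_1$ is determined by $x=z|_E$, is integer if $x$ is, and satisfies $z(\gamma^{-1}(X))=\lambda_x(X)$ for all $X$. Hence $z\mapsto z|_E$ maps $P_1\cap P_2$ bijectively onto $Q$.

Both $P_1$ and $P_2$ lie in the hyperplane $z(S)=0$. Deleting one coordinate $r\in T$ is injective on this hyperplane, so it commutes with intersecting $P_1$ and $P_2$. By (B), we may take $K=T-r$. □

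### 2. Lower bounds

**Proposition II.2.** *Let $W\subseteq\mathbb R^E$ be a linear subspace containing a strictly positive vector. If $W$ is the projection of the intersection of two g-polymatroids in $\mathbb R^{E\cup K}$, then $|K|\ge|E|-\dim W$.*

**Proof.** Take a point in the relative interior of the intersection $P$, and in each g-polymatroid take the smallest face containing it. The affine hull of $P$ is the intersection of the affine hulls of these two faces. By (B) and (C), it is a translate of
$$U=\{z: z(A)=0\text{ for }A\in\mathcal P_1\cup\mathcal P_2\},$$
where each $\mathcal P_i$ consists of disjoint non-empty sets. The projection of $U$ is $W$. Since $W$ contains a positive vector, every $A\in\mathcal P_1\cup\mathcal P_2$ meets $K$.

Now $W^\perp$ is isomorphic to the kernel of the restriction map $U^\perp\to\mathbb R^K$. The domain of this map has dimension at most $|\mathcal P_1|+|\mathcal P_2|$, and its rank is at least $|\mathcal P_1|$. Therefore $\dim W^\perp\le|\mathcal P_2|\le|K|$. □

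**Theorem II.3.** *Let $G$ have at least one edge and be strongly connected or acyclic. Then some integral submodular flow polyhedron on $G$ is not the projection of an intersection of two g-polymatroids with fewer than $\tau(G)-1$ auxiliary coordinates.*

**Proof.** If $G$ is strongly connected, then $\tau(G)=|V|$. The space of circulations has codimension $|V|-1$ and contains a positive vector, so Proposition II.2 applies.

Let $G$ be acyclic. We may disregard isolated nodes and assume that there are no more sources than sinks. Then $\tau(G)$ is the number of nodes that are not sinks. Following Eswaran and Tarjan (1976), take a maximal collection of pairs $(s_i,t_i)$, $i=1,\dots,k$, of distinct sources and distinct sinks such that $s_i$ reaches $t_i$. Every other source reaches some $t_i$, and every other sink is reached from some $s_i$.

Identify $t_i$ with $s_{i+1}$, cyclically. Identify each remaining source with a separate remaining sink, and identify the sinks still left with $s_1$. The resulting digraph is strongly connected and has $\tau(G)$ nodes. Its circulations form a submodular flow polyhedron on $G$: put $b=0$ on the unions of identification classes and $b=\infty$ elsewhere. Apply Proposition II.2 again. □

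In particular, the bound $\min(|V|,|E|)-1$ is attained for all positive values of $|V|$ and $|E|$. Use a strongly connected digraph if $|E|\ge|V|$, and a directed path with isolated nodes otherwise.

## Chapter III. CROSSING FAMILIES

### 1. Flow edges and covering edges

Let $p$ be crossing supermodular on a crossing family $\mathcal C$. Partition the edge set into *flow edges* $E_0$ and *covering edges* $E_1$, and assume $f\ge0$ on $E_1$. The corresponding *mixed system* is
$$f\le x\le g,\qquad \lambda_{x|E_0}(X)+\rho_{x|E_1}(X)\ge p(X)\quad(X\in\mathcal C).\tag{1}$$
We impose the following condition.

**(S)** *If $X,Y,Z$ are members with $X\subseteq V-Y\subseteq Z$, then no covering edge enters both $X$ and $Z$.*

For $E_1=\emptyset$ this is the model of Edmonds and Giles. For $E_0=\emptyset$ it is the model of Schrijver (1982); see also Schrijver (2003, Section 60.2).

We shall turn the covering edges into flow edges one at a time, giving each of them new end nodes. New nodes are also used in the reduction of kernel systems by Schrijver (1984a). The additional difficulty for crossing families is that members which are disjoint, or which cover $V$, must not become crossing.

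Assume (S), and fix a covering edge $e=uv$ that enters at least one member. The members entered by $e$ are closed under union and intersection, and so are the members that $e$ leaves. Let $M_0$ and $M_1$ be the smallest and the largest member entered by $e$. Call a member *inner* if it contains both $u$ and $v$, and *outer* if it contains neither.

**Proposition III.1.** *There are non-empty sets $N\subseteq V-M_1$ and $N'\subseteq M_0$ with the following properties.*

(a) *An outer member that meets $N$ is included in $N$.*

(b) *An inner member that does not include $N'$ includes $V-N'$.*

(c) *If $e$ leaves a member $Y$ and $Y$ meets $N$, then $Y\supseteq N'$.*

**Proof.** We first find $w\in V-M_1$ and $w'\in M_0$ such that

($*$) no member that $e$ leaves contains $w$ and avoids $w'$.

If there were no such pair, we could choose a member $Y_{ww'}$ violating ($*$) for each pair. Then $Y=\bigcup_w\bigcap_{w'}Y_{ww'}$ would be a member with $M_0\subseteq V-Y\subseteq M_1$, contrary to (S).

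Let $N$ be the union of $\{w\}$ and all outer members containing $w$. Let $N'$ be the union of $\{w'\}$ and the complements of all inner members avoiding $w'$.

If an outer member $X$ meets $M_1$, then $X\cup M_1$ is a member entered by $e$, so $X\subseteq M_1$ and $w\notin X$. Thus $N\cap M_1=\emptyset$. If an inner member $X$ has $X\cup M_0\ne V$, then $X\cap M_0$ is a member entered by $e$, so $X\supseteq M_0$ and $w'\in X$. Thus $N'\subseteq M_0$. In particular, $N\cap N'=\emptyset$.

Two outer members with a common node have an outer member as their union, which gives (a). Two inner members that miss a common node have an inner member as their intersection, which gives (b).

Suppose that $Y$ violates (c). If $w\notin Y$, replace $Y$ by its union with an outer member that contains $w$ and meets $Y$. This adds only nodes of $N$, so $Y$ still does not include $N'$. If now $w'\in Y$, replace $Y$ by its intersection with an inner member $X$ such that $w'\notin X$ and $X\cup Y\ne V$. This removes only nodes of $N'$. The resulting member violates ($*$). □

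Define
$$\mathcal U=\{X\in\mathcal C: v\in X\text{ or }N'\subseteq X\},\qquad \mathcal D=\{X\in\mathcal C: u\notin X\text{ or }X\cap N=\emptyset\}.$$
Within $\mathcal C$, the family $\mathcal U$ is closed upwards and $\mathcal D$ is closed downwards.

**Proposition III.2.** (a) *If $X,Y\in\mathcal U$, then both contain $v$, or both include $N'$, or else $X\cup Y=V$ and one of them is not in $\mathcal D$.*

(b) *If $X,Y\in\mathcal D$, then both avoid $u$, or both are disjoint from $N$, or else $X\cap Y=\emptyset$.*

**Proof.** (a) If the first two alternatives fail, we may assume that $v\in X$, $N'\not\subseteq X$ and $N'\subseteq Y$. Since $N'\subseteq M_0$, the edge $e$ does not enter $X$. So $X$ is inner, and $X\supseteq V-N'$ by Proposition III.1(b). Hence $X\cup Y=V$. Moreover $X$ contains $u$ and includes $N$, so $X\notin\mathcal D$.

(b) Here we may assume that $u\notin X$, $X\cap N\ne\emptyset$ and $Y\cap N=\emptyset$. Since $N\cap M_1=\emptyset$, the member $X$ is outer. Then $X\subseteq N$ by Proposition III.1(a). □

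**Theorem III.3.** *A mixed system (1) satisfying* (S) *defines a submodular flow polyhedron. The polyhedron is integral if $p,f,g$ are integer-valued.*

**Proof.** We use induction on $|E_1|$. A covering edge that enters no member can be replaced by a loop in $E_0$. Otherwise, take $e=uv$ as above and add two new nodes $s,t$. Call $X^*\subseteq V+s+t$ a *lift* of the member $X=X^*\cap V$ if

(i) $v\in X^*$ implies $t\in X^*$, and $s\in X^*$ implies $t,u\in X^*$;

(ii) $t\in X^*$ implies $X\in\mathcal U$, and $s\notin X^*$ implies $X\in\mathcal D$.

Let $\mathcal C^*$ be the family of all lifts, and put $p^*(X^*)=p(X)$.

*The family $\mathcal C^*$ is crossing and $p^*$ is crossing supermodular.* Let $X^*$ and $Y^*$ cross. Suppose that $X\cap Y=\emptyset$. By (i), both lifts contain $t$, so $X,Y\in\mathcal U$. By Proposition III.2(a), $X\cup Y=V$ and one of $X,Y$ is not in $\mathcal D$. Its lift contains $s$, so the two lifts cover $V+s+t$, a contradiction. Hence $X\cap Y\neq\emptyset$.

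Suppose next that $X\cup Y=V$. By (i), neither lift contains $s$, so $X,Y\in\mathcal D$. Proposition III.2(b) gives $X\cap Y=\emptyset$, which we have just excluded.

Thus $X\cap Y$ and $X\cup Y$ are members, and the supermodular inequality holds for $X,Y$. Property (i) passes to intersections and unions. Property (ii) does too. Indeed, $\mathcal U$ is closed upwards, $\mathcal D$ is closed downwards, and by Proposition III.2 we have $X\cap Y\in\mathcal U$ if $X,Y\in\mathcal U$, and $X\cup Y\in\mathcal D$ if $X,Y\in\mathcal D$.

*The polyhedron is unchanged if $e$ is replaced by the flow edge $st$ with the same bounds.* The edge $st$ leaves no lift. If $e$ enters $X$, then $X+t$ is the only lift of $X$. If $e$ does not enter $X$, then $X$ has a lift that $st$ does not enter:

- $X$ itself, if $X$ is outer, or if $e$ leaves $X$ and $X\cap N=\emptyset$;
- $X+s+t$, if $X$ is inner, or if $e$ leaves $X$ and $X$ meets $N$, by Proposition III.1(c).

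So every old inequality occurs in the new system. Every other new inequality follows from an old one and $x(e)\ge0$.

Finally, inclusions $X^*\subseteq (V+s+t)-Y^*\subseteq Z^*$ restrict to $X\subseteq V-Y\subseteq Z$. Hence the remaining covering edges satisfy (S), and induction applies. □

### 2. Families that admit every digraph

We now consider the *covering polyhedron*
$$\{x\in\mathbb R^E: x\ge0,\ \ \rho_x(X)\ge p(X)\text{ for }X\in\mathcal C\}\tag{2}$$
with no condition on the edges. Schrijver (1983) showed that, for $p\equiv1$, this system is totally dual integral for every digraph if and only if the following holds.

**(P)** *There are no members $V_1,\dots,V_5$ with $V_1\subseteq V_2\cap V_3$, $\ V_2\cup V_3=V$, $\ V_3\cap V_4=\emptyset$ and $V_3\cup V_4\subseteq V_5$.*

Condition (P) does not imply (S). We shall see, however, that the family and the digraph can be changed so that (S) holds and the inequalities stay the same.

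Call a set *poor* if it does not include a member and a co-member that are disjoint. Subsets of poor sets are poor. Condition (P) says that for each member $Y$, at least one of $Y$ and $V-Y$ is poor. Complementing all members and reversing all edges preserves (2) and poorness, and interchanges members with co-members. We refer to this as *symmetry*.

**Proposition III.4.** (a) *Let $B$ be a poor co-member and $M$ a maximal member included in $B$. Then every member $X$ satisfies $X\subseteq M$, $\ X\cap M=\emptyset$, $\ X\supseteq B$, or $X\cup M=V$.*

(b) *If $X,Y$ are poor members with $X\cap Y\ne\emptyset$ and $X\cup Y\neq V$, then $X\cup Y$ is poor.*

**Proof.** (a) Suppose that all four alternatives fail. Then $X\cap M$ and $X\cup M$ are members. By the maximality of $M$, the set $X$ meets the member $V-B$. Since $X\not\supseteq B$, their union is a member, and so $B-X$ is a co-member. It is disjoint from $X\cap M$, so $B$ is not poor.

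(b) Suppose that $X\cup Y$ includes a member $M$ and a co-member $W$ that are disjoint. We may assume that $M$ meets $X$, so $M\cap X$ is a member. As $X$ is poor, $W\not\subseteq X$. Then $X\cup(V-W)$ is a member, so $W-X$ is a co-member. It lies in $Y$ and is disjoint from the member $X\cap Y$, a contradiction. □

**Proposition III.5.** *If* (P) *holds, then* (2) *can be rewritten, with the same inequalities, on a ground set containing a node $r$ such that all members and co-members avoiding $r$ are poor.*

**Proof.** We first choose a class of poor sets, called *small*, such that:

1. subsets of small sets are small;
2. for each member $X$, either $X$ or $V-X$ is small;
3. if two small members, or two small co-members, have a common node, then their union is small and is not $V$.

If $V$ is the union neither of two poor members nor of two poor co-members, take all poor sets. Property 2 is (P), and property 3 follows from Proposition III.4(b) and symmetry.

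Otherwise, by symmetry, $V=B\cup B'$ for two poor co-members $B,B'$. Choose a maximal member $M$ with $V-B'\subseteq M\subseteq B$. Both $M$ and $V-M$ are poor. Take as small sets the subsets of $M$ and the subsets of $V-M$. Property 2 follows from Proposition III.4(a), and the other two are clear.

Add a new isolated node $r$. The new members are the small members $X$, together with the sets $X+r$ for which $X$ is a member and $V-X$ is small. Give each of them the value $p(X)$. By property 2, the inequalities are the same as before.

Suppose that two new members cross, and let $X,Y$ be their traces on $V$. If exactly one of them contains $r$, then $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$, and property 1 shows that their intersection and union are new members. If neither or both contain $r$, the same conclusions follow from properties 1 and 3, applied to $X,Y$ or to their complements. So the new family is crossing and the new function is crossing supermodular.

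A new member or co-member avoiding $r$ is a small member or co-member of the old family. Hence it is poor in the new family as well. □

**Proposition III.6.** *If* (P) *holds, then* (2) *can be rewritten, with the same inequalities, so that* (S) *holds.*

**Proof.** Start from the form given by Proposition III.5. Let $\mathcal A$ and $\mathcal B$ be the families of members and of co-members avoiding $r$. The inequalities of (2) count the edges entering a set of $\mathcal A$ or leaving a set of $\mathcal B$.

Two members cross precisely when the corresponding sets in $\mathcal A$ or $\mathcal B$ are intersecting. The crossing property therefore says two things:

- each of $\mathcal A$ and $\mathcal B$ is closed under union and intersection of intersecting sets;
- if $X\in\mathcal A$ and $W\in\mathcal B$ are intersecting, then $X-W\in\mathcal A$ and $W-X\in\mathcal B$.

It follows that

($**$) if $X\in\mathcal A$ and $W\in\mathcal B$ lie in a common poor set, then one includes the other.

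Call $(X,W)\in\mathcal A\times\mathcal B$ a *nested pair* if one of the two sets includes the other. Members with $X\subseteq V-Y\subseteq Z$ give the nested pair $(X,V-Y)$ if $r\in Y$, and $(Y,V-Z)$ if $r\notin Y$. So (S) holds when there are no nested pairs. We show how to decrease their number while keeping all sets of $\mathcal A\cup\mathcal B$ poor.

Choose a nested pair whose larger set is as large as possible. By symmetry, this set is some $B\in\mathcal B$. Let $M$ be a maximal member included in $B$. By Proposition III.4(a) and the choice of $B$, each set of $\mathcal A$ lies in $M$ or is disjoint from $M$. By Proposition III.4(a) again, each set of $\mathcal B$ lies in $M$, includes $M$, or is disjoint from $M$.

Add a disjoint copy $M'$ of $M$ to the ground set. Replace each $X\in\mathcal A$ with $X\subseteq M$ by its copy $X'$. Keep the other sets of $\mathcal A$, all sets of $\mathcal B$, and the corresponding values of $p$.

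The copies are disjoint from the unchanged sets. Uncrossing two copies gives copies, and uncrossing two unchanged sets gives unchanged sets. Hence the crossing property and supermodularity persist. All sets remain poor, no nested pair is created, and the nested pair $(M,B)$ disappears.

It remains to reattach the edges. An edge that enters no set of $\mathcal A$ included in $M$ is kept. Now let $uv$ enter some $X\in\mathcal A$ with $X\subseteq M$. Then $v\in M$, so $uv$ enters none of the unchanged sets of $\mathcal A$.

*Case 1. The edge leaves no set of $\mathcal B$.* Replace it by $u'v'$ if $u\in M$, and by $rv'$ otherwise. It occurs in the same inequalities as before.

*Case 2. The edge leaves some $W\in\mathcal B$.* Neither of $X,W$ includes the other, so $W\not\subseteq M$ by ($**$). Also $W\not\supseteq M$, since $v\notin W$. Thus $W\cap M=\emptyset$ and $u\notin M$. Replace the edge by $uv'$. It enters the required sets of $\mathcal A$, and it leaves all sets of $\mathcal B$ that contain $u$. We must check that no $W_1\in\mathcal B$ contains both $u$ and $v$. Such a set would include the member $M$ and the co-member $W\cap W_1$. These are disjoint, so $W_1$ would not be poor. □

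**Theorem III.7.** *For a crossing family $\mathcal C$ the following are equivalent.*

(a) *$\mathcal C$ satisfies* (P).

(b) *For every digraph, and every integer-valued crossing supermodular function on a crossing subfamily of $\mathcal C$, the covering polyhedron is an integral submodular flow polyhedron.*

*Under* (P), *real-valued functions also give submodular flow polyhedra.*

**Proof.** Condition (P) is inherited by subfamilies. So (a) implies (b) and the last assertion, by Proposition III.6 and Theorem III.3.

Conversely, let $V_1,\dots,V_5$ violate (P). No two of these sets cross, so they form a crossing subfamily, on which we take $p\equiv1$. Choose $v_1\in V_1$, $v_2\notin V_2$, $v_4\in V_4$ and $v_5\notin V_5$. The edges
$$v_2v_1,\quad v_2v_4,\quad v_5v_4,\quad v_5v_2,\quad v_4v_1$$
enter precisely the sets with subscripts $\{1,2\}$, $\{2,4\}$, $\{4,5\}$, $\{5,3\}$, $\{3,1\}$, respectively. The constraint matrix is the incidence matrix of a circuit of length five. Hence $(\frac12,\dots,\frac12)$ is a vertex, and (b) fails. □

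## Chapter IV. LATTICE POLYHEDRA

### 1. Split columns

Let $L$ be a finite lattice. A subset of $L$ is *convex* if it contains every element lying between two of its elements. An *ideal* is a subset closed downwards and under joins, and a *filter* is defined dually. Both may be empty.

A *column* is a submodular function $h:L\to\{0,\pm1\}$ such that $h^{-1}(1)$ and $h^{-1}(-1)$ are convex, and no element of one of these sets is comparable with an element of the other. Given columns $h_e$ $(e\in E)$ and a supermodular function $p:L\to\mathbb R$, the *lattice polyhedron* of Gröflin and Hoffman (1982) is
$$\Big\{x\in\mathbb R^E: f\le x\le g,\ \ \sum_{e\in E}h_e(a)x(e)\ge p(a)\text{ for }a\in L\Big\}.\tag{3}$$
Here $f(e)\ge0$ is required whenever $h_e$ is not modular.

The two types considered by Hoffman and Schwartz (1978) are the *covering type*, in which all $h_e\ge0$, and the *packing type*, in which all $h_e\le0$. Their axioms also admit certain ordered sets that are not lattices. Our positive results are for lattices only.

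Call a column $h$ *split* if $\{a:h(a)\le0\}$ is the union of an ideal and a filter.

**Proposition IV.1.** *A column $h$ is split in each of the following cases.*

(a) *It takes the value $-1$. Then $h=1-\chi_I-\chi_J$ for an ideal $I$ and a filter $J$.*

(b) *It is modular. Then $h=\alpha-\beta$ for lattice homomorphisms $\alpha,\beta:L\to\{0,1\}$.*

(c) *The lattice $L$ is distributive.*

**Proof.** (a) By submodularity, $h^{-1}(-1)$ is a sublattice. Being convex, it is an interval $[n_0,n_1]$. Let $I=\{a:a\le n_1\}$ and $J=\{a: a\ge n_0\}$. Every element of $I\cup J$ is comparable with $n_0$ or $n_1$, so $h\le0$ on $I\cup J$.

Conversely, if $h(a)\le0$, then $h(a\wedge n_0)+h(a\vee n_0)\le-1$. So $a\wedge n_0$ or $a\vee n_0$ lies in $[n_0,n_1]$, and $a\in J$ or $a\in I$. Since $I\cap J=[n_0,n_1]$, the formula follows.

(b) The case $h\equiv0$ is trivial. Otherwise (a) applies to $h$ or to $-h$, so one of them equals $(1-\chi_I)-\chi_J$. The functions $\chi_I$ and $\chi_J$ are supermodular and their sum is modular, so both are modular. Thus $1-\chi_I$ and $\chi_J$ are increasing modular 0–1 functions, that is, homomorphisms. Finally, $\{h\le0\}=\alpha^{-1}(0)\cup\beta^{-1}(1)$.

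(c) By (a), we may assume $h\ge0$. Then $Z=h^{-1}(0)$ is closed under meets and joins. Let $I$ consist of the elements all of whose lower bounds lie in $Z$, and define $J$ dually. Convexity of $h^{-1}(1)$ gives $Z=I\cup J$. If $a,b\in I$ and $c\le a\vee b$, then $c=(c\wedge a)\vee(c\wedge b)\in Z$. So $I$ is an ideal. Dually, $J$ is a filter. □

**Theorem IV.2.** *A lattice polyhedron whose columns are all split is a submodular flow polyhedron. It is integral if $p,f,g$ are integer-valued.*

**Proof.** We may assume that the polyhedron is non-empty. For each $e$ we define a sublattice $R_e$ of $L\times\{0,1\}^2$.

- If $h_e=\alpha-\beta$ is modular, let $R_e=\{(a,\alpha(a),\beta(a)):a\in L\}$.
- If $h_e$ is not modular and takes the value $-1$, take $I,J$ from Proposition IV.1(a). Let $R_e$ consist of the triples $(a,i,j)$ such that $i=0$ implies $a\in I$, and $j=1$ implies $a\in J$.
- Otherwise $h_e\ge0$ and $h_e^{-1}(0)=I\cup J$ for an ideal $I$ and a filter $J$. Use the same definition, with the further requirement $j\le i$.

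In each case $R_e$ is closed under meets and joins, and
$$h_e(a)=\min\{i-j:(a,i,j)\in R_e\}.\tag{4}$$

Let the digraph consist of disjoint edges $e=e^-e^+$ $(e\in E)$, and let $V$ be its node set. Let $R\subseteq L\times2^V$ consist of the pairs $(a,X)$ with $(a,\chi_X(e^+),\chi_X(e^-))\in R_e$ for every $e$. This is a sublattice. Consequently
$$q(X)=\max\{p(a):(a,X)\in R\},$$
with $\max\emptyset=-\infty$, is supermodular. Indeed, if the maxima for $X$ and $Y$ are attained at $a$ and $b$, then $(a\wedge b,X\cap Y)$ and $(a\vee b,X\cup Y)$ belong to $R$.

Let $f\le x\le g$. For a given $a$, the choices at different edges are independent. The choice is unique when $h_e$ is modular, and $x(e)\ge0$ otherwise. Therefore (4) gives
$$\min\{\lambda_x(X):(a,X)\in R\}=\sum_e h_e(a)x(e).$$
Thus $x$ belongs to (3) if and only if $\lambda_x(X)\ge q(X)$ for all $X\subseteq V$. The inequalities for $\emptyset$ and $V$ do not involve $x$, and they hold because the polyhedron is non-empty. The remaining sets with $q(X)>-\infty$ form a crossing family. □

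**Corollary IV.3.** *Every lattice polyhedron of packing type over a finite lattice, and every lattice polyhedron over a finite distributive lattice, is a submodular flow polyhedron.* □

By Proposition IV.1(b), Theorem IV.2 also contains the reduction theorem of Fujishige and Peis (2012).

### 2. A modular counterexample

Let $L$ consist of the grid $\{0,1,2\}^2$ and one further element $a_0$, which covers $(1,1)$ and is covered by $(2,2)$. Write
$$o=(0,0),\quad b_1=(2,0),\quad b_2=(0,2),\quad c=(1,1),\quad a_1=(2,1),\quad a_2=(1,2),\quad d=(2,2).$$
The elements incomparable with $a_0$ are $a_1,a_2,b_1,b_2$. Their joins with $a_0$ are all $d$, and their meets with $a_0$ are $c,\,c,\,(1,0),\,(0,1)$. So $L$ is a lattice whose height function is modular, and hence a modular lattice. Put $p(a)=20-4\,\mathrm{height}(a)$.

We take eight non-negative variables with 0–1 columns, specified by their supports.

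| variable | support of its column |
|---|---|
| $t$ | $L$ |
| $s$ | $\{a: a\not\ge c\}$ |
| $u_0$ | $\{a: a\not\ge a_0\}$ |
| $u_j$ $(j=1,2)$ | $\{a: a\not\ge b_j\}$ |
| $w_j$ $(j=1,2)$ | $\{a: a\not\le a_j\}$ |
| $y$ | $\{a_0,b_1,b_2\}$ |

The first seven supports are complements of ideals or filters, so they define split columns. The last support is an antichain, and none of its elements is the meet or join of two incomparable elements. So it too defines a column.

Let $Q^*$ be the resulting lattice polyhedron of covering type. The rows of $(1,0)$ and $(0,1)$ have the same left-hand side as the row of $o$, and are never tight. The other rows are:
$$\begin{array}{lll}
o:& t+s+u_0+u_1+u_2&\ge20,\\
b_1:& t+s+u_0+u_2+w_2+y&\ge12,\\
b_2:& t+s+u_0+u_1+w_1+y&\ge12,\\
c:& t+u_0+u_1+u_2&\ge12,\\
a_0:& t+u_1+u_2+w_1+w_2+y&\ge8,\\
a_1:& t+u_0+u_2+w_2&\ge8,\\
a_2:& t+u_0+u_1+w_1&\ge8,\\
d:& t+w_1+w_2&\ge4.
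\end{array}\tag{5}$$
Denote the coefficient vector of row $a$, and also its support, by $h(a)$. The system is symmetric under interchanging the subscripts 1 and 2.

Substitution shows that the following points lie in $Q^*$. The last column lists all tight constraints.

| | $t$ | $s$ | $u_0$ | $u_1$ | $u_2$ | $w_1$ | $w_2$ | $y$ | tight |
|---|---|---|---|---|---|---|---|---|---|
| $z_1$ | 5 | 3 | 1 | 11 | 1 | 1 | 1 | 1 | $a_1,\ b_1$ |
| $z_2$ | 5 | 4 | 1 | 9 | 1 | 1 | 1 | 1 | $a_1,\ o$ |
| $z_3$ | 5 | 9 | 1 | 5 | 1 | 1 | 1 | 1 | $a_1,\ c$ |
| $z_4$ | 3 | 9 | 7 | 1 | 1 | 1 | 1 | 1 | $c,\ a_0$ |
| $z_5$ | 2 | 9 | 0 | 5 | 5 | 1 | 1 | 1 | $c,\ a_1,\ a_2,\ d,\ u_0\ge0$ |

**Theorem IV.4.** *The lattice polyhedron $Q^*$ is not a submodular flow polyhedron. Hence it is not the projection of an intersection of two g-polymatroids in any dimension.*

**Proof.** The second statement follows from the first by (D). Suppose that $Q^*$ is a submodular flow polyhedron. By (A), there are a digraph whose edges are the eight variables, and a function $q$ supermodular on all pairs, such that
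$$Q^*=\{z:\lambda_z(X)\ge q(X)\text{ for all }X\}.$$
Say that $X$ *represents* row $a$ if $\boldsymbol\lambda_X=h(a)$ and $q(X)=p(a)$.

The polyhedron $Q^*$ is full-dimensional. The points $z_1,\dots,z_4$ and their mirror images show that every row of (5) other than $d$ defines a facet. Each such row is therefore a positive multiple of an inequality $\lambda_z(X)\ge q(X)$. The multiplier is 1, since all coefficients lie in $\{0,\pm1\}$. So each of these rows has a representative.

At any $z\in Q^*$, the sets with $\lambda_z(X)=q(X)$ are closed under intersection and union. For each such tight set $X$, Farkas' lemma expresses $\boldsymbol\lambda_X$ as a non-negative combination of the normals of those constraints, among (5) and non-negativity, that are tight at $z$.

An edge that neither enters nor leaves $X$ lies on one of two *sides* of $X$: both its ends are inside, or both are outside.

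**Claim.** *Let $a,b$ be the two rows tight at one of $z_1,\dots,z_4$ or at a mirror image of one of them. Let $X$ and $Y$ be any representatives of $a$ and $b$. Then all edges of $h(b)-h(a)$ lie on one side of $X$, and all edges of $h(a)-h(b)$ lie on the opposite side of $Y$.*

*Proof.* Both $X\cap Y$ and $X\cup Y$ are tight at this point, and $t$ enters both. So $\boldsymbol\lambda_{X\cap Y}$ and $\boldsymbol\lambda_{X\cup Y}$ are convex combinations of the distinct 0–1 vectors $h(a)$ and $h(b)$. Being integer, each of them equals $h(a)$ or $h(b)$.

By the symmetry of the claim, assume $\boldsymbol\lambda_{X\cap Y}=h(a)$. An edge of $h(b)-h(a)$ enters $Y$ but not $X\cap Y$, so it is outside $X$. An edge of $h(a)-h(b)$ enters $X\cap Y$, so it is inside $Y$. This proves the claim.

Fix representatives $X_1,X_2$ of $a_1,a_2$, and let $Z$ be any representative of $c$. Apply the claim four times.

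- At $z_1$: the edges $y$ and $s$ lie on the same side of $X_1$.
- At $z_2$: the edges $s$ and $u_1$ lie on the same side of $X_1$.
- At $z_3$: the side of $u_1$ with respect to $X_1$ is opposite to the side of $w_2$ with respect to $Z$.
- At $z_4$: the edges $w_1,w_2,y$ lie on the same side of $Z$.

The mirror images give the same statements for $X_2$, with $u_2$ and $w_1$ in place of $u_1$ and $w_2$. Thus one of the following holds.

(I) For $j=1,2$, the edges $u_j$ and $y$ are inside $X_j$, and $y$ is outside every representative of $c$.

(II) For $j=1,2$, the edges $u_j$ and $y$ are outside $X_j$, and $y$ is inside every representative of $c$.

Put $Z_0=X_1\cap X_2$ in case (I), and $Z_0=X_1\cup X_2$ in case (II). Since $u_1$ enters $X_2$ and $u_2$ enters $X_1$, the edges $t,u_1,u_2$ all enter $Z_0$. The set $Z_0$ is tight at $z_5$, so
$$\boldsymbol\lambda_{Z_0}=\mu_0h(c)+\mu_1h(a_1)+\mu_2h(a_2)+\mu_3h(d)+\nu\chi_{\{u_0\}}$$
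with non-negative coefficients. The coordinates $t,u_1,u_2$ give
$$\mu_0+\mu_1+\mu_2+\mu_3=\mu_0+\mu_2=\mu_0+\mu_1=1,$$
so $\mu_0=1$ and $\mu_1=\mu_2=\mu_3=0$. The coordinate $u_0$ then gives $\nu=0$.

Hence $\boldsymbol\lambda_{Z_0}=h(c)$, and tightness gives $q(Z_0)=p(c)$. So $Z_0$ represents $c$. But $y$ is inside $Z_0$ in case (I) and outside $Z_0$ in case (II), a contradiction. □

**Remark IV.5.** The last step is modelled on the incompatibility of modular cuts behind the Vámos matroid. See Wang (2024) for related phenomena among matroid quotients. The general framework of Schrijver (1984b) contains the lattice polyhedra, so Theorem IV.4 shows that it describes strictly more polyhedra than submodular flows do.

Base polyhedra can be recognized from their tangent cones, by a theorem of Tomizawa (see Fujishige (2005)). Our example shows that submodular flow polyhedra cannot.

**Proposition IV.6.** *Every point of $Q^*$ has a neighbourhood in which $Q^*$ coincides with a submodular flow polyhedron.*

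**Proof.** The rows tight at a point $z\in Q^*$ form a sublattice $L_z$ of $L$. If $L_z$ is empty, then $Q^*$ coincides near $z$ with the non-negative orthant.

Suppose that $L_z$ contains $a_0,a_1,a_2$. Then it also contains $c$ and $d$. Subtracting tight rows gives
$$u_1-w_2=4,\qquad u_2-w_1=4,\qquad u_1+u_2+y=4,$$
which is impossible for non-negative variables.

The only five-element modular non-distributive sublattice of $L$ is $\{c,a_0,a_1,a_2,d\}$. Indeed, $a_0$ must be one of its three middle elements, and the other two must have the same meet with $a_0$. Hence the modular lattice $L_z$ is distributive. Near $z$, the polyhedron $Q^*$ is defined by non-negativity and the rows of $L_z$, so Corollary IV.3 applies. □

### 3. The representation theorem

We can now state the strengthened form of the theorem of Frank and Tardos, which is the equivalence of (a) and (b) below.

**Theorem IV.7.** *For a non-empty polyhedron $Q\subseteq\mathbb R^E$, with $E\ne\emptyset$, the following are equivalent.*

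(a) *$Q$ is a submodular flow polyhedron.*

(b) *$Q$ is a projection of the intersection of two g-polymatroids.*

(c) *$Q$ is a one-to-one projection of such an intersection, with at most $|E|-1$ auxiliary coordinates.*

(d) *$Q$ is defined by a mixed system satisfying* (S).

(e) *$Q$ is a lattice polyhedron over a finite lattice, with all columns split.*

(f) *$Q$ is a lattice polyhedron over a finite distributive lattice.*

*The non-empty covering polyhedra of crossing families satisfying* (P) *have these properties. The bound in* (c) *is best possible for every $|E|$. In* (e) *one cannot allow even one arbitrary column, and in* (f) *"distributive" cannot be replaced by "modular".*

**Proof.** Theorem II.1 gives (a)⇒(c), the implication (c)⇒(b) is trivial, and (b)⇒(a) is (D). Taking no covering edges gives (a)⇒(d), and Theorem III.3 gives the converse.

For (a)⇒(f), use (A) to write $Q$ as $\{f\le x\le g,\ \lambda_x(X)\ge q(X)\}$, with $q$ supermodular on all pairs. The sets with $q(X)>-\infty$ form a distributive lattice, on which the functions $X\mapsto\boldsymbol\lambda_X(e)$ are modular columns. Proposition IV.1 gives (f)⇒(e), and Theorem IV.2 gives (e)⇒(a).

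The remaining assertions follow from Theorems III.7, II.3 and IV.4. □

## References

J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in: *Combinatorial Structures and their Applications* (Gordon and Breach, New York, 1970) pp. 69–87.

J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Annals of Discrete Mathematics* 1 (1977) 185–204.

K.P. Eswaran and R.E. Tarjan, "Augmentation problems," *SIAM Journal on Computing* 5 (1976) 653–665.

A. Frank, "Generalized polymatroids," in: *Finite and Infinite Sets* (North-Holland, Amsterdam, 1984) pp. 285–294.

[FT] A. Frank and É. Tardos, "Generalized polymatroids and submodular flows," *Mathematical Programming* 42 (1988) 489–563.

S. Fujishige, "A note on Faigle and Kern's dual greedy polyhedra," *Mathematical Programming* 88 (2000) 217–220.

S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. (Elsevier, Amsterdam, 2005).

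S. Fujishige and B. Peis, "Lattice polyhedra and submodular flows," *Japan Journal of Industrial and Applied Mathematics* 29 (2012) 441–451.

H. Gröflin and A.J. Hoffman, "Lattice polyhedra II: generalization, constructions and examples," *Annals of Discrete Mathematics* 15 (1982) 189–203.

A.J. Hoffman, "Ordered sets and linear programming," in: *Ordered Sets* (Reidel, Dordrecht, 1982) pp. 619–654.

A.J. Hoffman and D.E. Schwartz, "On lattice polyhedra," in: *Combinatorics* (North-Holland, Amsterdam, 1978) pp. 593–598.

K. Murota and K. Takazawa, "Relationship of two formulations for shortest bibranchings," arXiv:1706.02029 (2017).

A. Schrijver, "Min-max relations for directed graphs," *Annals of Discrete Mathematics* 16 (1982) 261–280.

A. Schrijver, "Packing and covering of crossing families of cuts," *Journal of Combinatorial Theory B* 35 (1983) 104–128.

A. Schrijver, "Total dual integrality from directed graphs, crossing families, and sub- and supermodular functions," in: *Progress in Combinatorial Optimization* (Academic Press, Toronto, 1984a) pp. 315–362.

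A. Schrijver, "Proving total dual integrality with cross-free families—a general framework," *Mathematical Programming* 29 (1984b) 15–27.

A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003).

J. Wang, "Lorentzian polynomials and the incidence geometry of tropical linear spaces," arXiv:2412.12059 (2024).
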